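# Latent Safety Filters Under Actuator Noise: How Much Model Error Safety Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer guarantees for latent safety filters charge the error of the latent model as a cost. Yet a filter learns of a disturbance only through the part of the latent that its model fails to predict. We ask how small the model error of a safe loop can be. We consider smooth control-affine plants with white actuator noise and measure the error by the Kullback–Leibler dynamics loss. Encoders may be recurrent, stochastic or discrete, and the frame rate and input amplitude are unrestricted. Let $R^*$ be the least loss rate that permits an arbitrarily small failure rate, and let $\lambda$ be the exit rate from the safe set under the best open-loop input. For plants that are controllable within the safe set, with volume-preserving input fields and drift divergence at least $\tau$, we prove
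$$\lambda\le R^*\le 2\lambda+2\sqrt{\lambda(\lambda-\tau)}.$$
Neither bound can be improved for any $\tau$ and any $\lambda>\max\{\tau,0\}$. When the drift does not contract volume, as in frictionless mechanics, $R^*$ is within a factor of four of $\lambda$. Without drift, $R^*$ equals $4\lambda$, which is twice the noise variance times the first Dirichlet eigenvalue of the safe set.

## I. Introduction

A latent safety filter chooses its input from the representation of a world model instead of the physical state [2]. Lutkus et al. carry a latent barrier back to the plant with a margin proportional to the latent-model error [3]. In that analysis a more accurate model is always better.

Mootz et al. show that this margin is not the whole cost [1]. They add a second margin for the safety information the encoder discards, and construct a loop that fails although its latent model is exact. In their experiments the model error does not single out the encoders that retain the safety variable. They leave open recurrent and discrete encoders and the effect of a weak leak of the hidden state into the latent. Their linear test also excludes hidden modes on the imaginary axis.

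Other work points the same way. Toso et al. show that a prediction objective can be minimized by discarding the unstable modes [5]. Kim et al. diagnose failures with a mutual-information score [4], and [6] counts the refusals that a given latent forces on a filter. These works do not give a level of model error, or of information, at which safety becomes possible.

Control under information constraints gives such levels in other settings. For noise-free plants, data rates are known near equilibria and for hyperbolic control sets [8], [9], and Kawan bounds them from below by escape rates [10]. For noisy plants, there are rate–cost trade-offs for linear dynamics with quadratic cost [12], [13], and lower bounds for nonlinear dynamics from volume growth [11] and entropy balance [15], [16]. To our knowledge, no comparable upper bound is known for a hard constraint on a general nonlinear diffusion. Volume growth cannot be the answer, since it vanishes for a frictionless cartpole.

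We show that the relevant quantity is the *blind exit rate* $\lambda$, the rate at which the plant leaves the safe set under the best open-loop input. All results concern plants whose noise enters through unconstrained inputs. The contributions are as follows.

- Safety requires a model-error rate of at least $\lambda$, whatever the encoder. For Gaussian latents, a residual bounded below an explicit threshold forces failure at an exponential rate (Proposition 1).
- Under a controllability assumption, we construct a discrete encoder and a filter whose error rate is bounded by a multiple of the blind exit rate at a higher noise level (Theorem 1).
- If, in addition, the input fields preserve volume and the drift has divergence at least $\tau$, then $R^*\le2\lambda+2\sqrt{\lambda(\lambda-\tau)}$ (Theorem 2). This is the main result. Both bounds are optimal whenever $\lambda>\max\{\tau,0\}$ (Proposition 2).
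- Under the same assumptions, we determine $R^*$ exactly for driftless plants (Theorem 3). The formula also covers a fully actuated oscillator in a disc.

The lower bound is a standard change of measure, and the work lies in the upper bound and its optimality. We use Fleming's logarithmic transformation [17] and the forward–backward factorization of Schrödinger bridges [18]. Lemma 3 adapts the entropy-balance principle of Touchette and Lloyd [15] and Leighton et al. [16] to a hard constraint. The link between least Fisher information and Dirichlet eigenvalues is classical [22].

## II. Problem Setup

The state lies on a compact Riemannian manifold $M$ with a smooth volume $dx$ of total mass one. The plant is the Stratonovich equation
$$dx=f(x)\,dt+\sum_{i=1}^m g_i(x)\,\bigl(u_i\,dt+\sigma\circ dW_i\bigr),\qquad\sigma>0.\tag{1}$$
The vector fields are smooth, $W$ is a standard Brownian motion, and inputs are piecewise smooth with values in $\mathbb R^m$. The safe set $S=\{h>0\}$ is a nonempty proper open subset of $M$. The initial state is independent of $W$ and has a bounded density $\mu$ with compact support in $S$. A bounded region of $\mathbb R^n$ is covered by placing it in a large torus.

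Vector fields act on functions as derivations. We write $\nabla\psi=(g_1\psi,\dots,g_m\psi)$ and $L=\sum_i g_i^2$. Under the input $u$, the generator of (1) is $X+\frac{\sigma^2}2L$ with $X=f+\sum_i u_ig_i$.

### A. Loops, model error and the blind exit rate

**Definition 1 (Latent loop).** A loop has a frame length $\Delta>0$ and, at each time $t_j=j\Delta$, three measurable components:

1. an *encoder* $q_j(\cdot\mid x_{[0,t_j]},z_{<j})$, from which the latent $z_j$ is drawn in some standard Borel space;
2. a *latent model* $p_j(\cdot\mid z_{<j})$;
3. a *filter*, which selects the input on $[t_j,t_{j+1})$ from $z_{\le j}$.

Its *model error* up to time $T$ is
$$\Gamma_T=\sum_{t_j<T}\mathbb E\,\mathrm{KL}(q_j\,\|\,p_j).$$

This is the dynamics loss of recurrent world models [7], evaluated in closed loop. Past inputs are functions of past latents, so the model may depend on them. As in [1], the filter stands for the whole filtered policy. For the best latent model, $\Gamma_T$ is the directed information from the state to the latent.

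The loss is related to the residual of [1], [3] as follows. Call a loop *Gaussian* if
$$q_j=\mathcal N(z_{j-1}+\Delta e_j,\ \delta^2\Delta I),\qquad p_j=\mathcal N(z_{j-1}+\Delta\hat e_j,\ \delta^2\Delta I).$$
Here $e_j$ is the true latent velocity, $\hat e_j$ is the predicted one, and $\delta>0$ is the latent noise level. With the residual $r_j=e_j-\hat e_j$, each frame contributes $\Delta\|r_j\|^2/(2\delta^2)$.

**Definition 2 (Least error rate).** A rate $R$ is *sufficient* if there are a compact $K\subset S$ and a constant $C$ such that, for every $\eta>0$, some loop satisfies
$$\Gamma_T\le RT+C,\qquad\mathbb P(x\text{ leaves }K\text{ by time }T)\le\eta(1+T)\qquad\text{for all }T>0.$$
We write $R^*(\sigma)$ for the infimum of the sufficient rates.

**Definition 3 (Blind exit rate).** Let $\mathbb P_x^{u,\sigma}$ be the law of (1) started at $x$ under an open-loop input $u$. Set
$$v_T(K,\sigma)=\sup_u\int\mathbb P_x^{u,\sigma}(x_t\in K\text{ for all }t\le T)\,dx,$$
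$$\lambda(\sigma)=\inf_{K\subset S\text{ compact}}\ \liminf_{T\to\infty}\,-\frac1T\log v_T(K,\sigma).$$

The rate $\lambda$ involves no encoder and no feedback. Neither $\lambda$ nor $R^*$ depends on the choice of volume.

If $S$ is a bounded region of $\mathbb R^n$ and the $g_i$ are constant and not all zero, then $\lambda>0$. Indeed, each unit of survival time confines an independent Gaussian increment to an interval of fixed length.

The upper bounds use the following hypotheses.

**Assumption 1 (Controllability).** Any point of $S$ can be steered to any point of $S$ by a noise-free trajectory that stays in $S$ and along which the linearization is controllable.

**Assumption 2 (Volume).** $\operatorname{div}g_i=0$ on $M$ for every $i$, and $\operatorname{div}f\ge\tau$ on $S$ for a constant $\tau\in\mathbb R$.

Assumption 1 holds if $f=0$, the $g_i$ are bracket generating and $S$ is connected [21, Ch. 1]. It also holds around an equilibrium with controllable linearization, when $S$ consists of the states that can be reached from it and returned to it within an open constraint region. A frictionless cartpole in position–momentum coordinates satisfies Assumption 2 with $\tau=0$.

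### B. A motivating example

Add noise to the two-state family of [1]. The hidden coordinate obeys
$$dx=(-ax+bz)\,dt+\sigma\,dW,\qquad S=(-d,d).\tag{2}$$
The latent $z$ is Gaussian with velocity $\tilde u+cx$, where $\tilde u$ is any function of past latents and $c$ is the leak. The model predicts the velocity $\tilde u$. This is a loop for the scalar plant with input $u=bz$, and its residual is $cx$.

Without noise, any $c\ne0$ lets an observer recover $x$, so the model error can be made arbitrarily small without losing the state. We will see that with noise there is a positive threshold on $|c|$ below which every choice of $\tilde u$ fails.

## III. Impossibility Below the Blind Exit Rate

A loop with a small model error behaves almost like one whose latents are sampled from the model. The latter never sees the state.

**Proposition 1 (Error floor).** Every plant (1) has $R^*\ge\lambda$. More precisely, let $K\subset S$ be compact, let $A_T$ be the event of staying in $K$ up to time $T$, and set $\Lambda_T=-\log\bigl(\|\mu\|_\infty v_T(K,\sigma)\bigr)$.

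(i) Every loop satisfies $\Gamma_T\ge\mathbb P(A_T)\Lambda_T-\log2$.

(ii) If a Gaussian loop has $\|r_j\|\le\gamma<\delta\sqrt{2\lambda}$ until the state leaves $K$, then
$$\liminf_{T\to\infty}-\frac1T\log\mathbb P(A_T)\ge\Bigl(\sqrt\lambda-\frac{\gamma}{\sqrt2\,\delta}\Bigr)^2.$$

*Proof.* Let $\mathbb Q$ be the law of the loop with each $q_j$ replaced by $p_j$. Under $\mathbb Q$ the input is independent of $(x_0,W)$, so $\mathbb Q(A_T)\le e^{-\Lambda_T}$. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)=\Gamma_T$ for the variables generated before time $T$. Data processing applied to the indicator of $A_T$ gives (i). For a sufficient rate $R$, letting $\eta\to0$ gives $RT+C\ge\Lambda_T-\log2$ for every $T$. Hence $R\ge\lambda$.

For (ii), set $q_j=p_j$ after the exit from $K$, which leaves $\mathbb P(A_T)$ unchanged. Put $G=\gamma^2(T+\Delta)/(2\delta^2)$. For $\beta>1$, successive Gaussian integrations give $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^\beta\le e^{\beta(\beta-1)G}$. By Hölder's inequality,
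$$\log\mathbb P(A_T)\le-(1-1/\beta)\Lambda_T+(\beta-1)G.$$
Divide by $T$, pass to the limit and optimize over $\beta$. ∎

In example (2), part (ii) applies whenever $|c|d<\delta\sqrt{2\lambda}$. Below this leak, no observer gain or memory length prevents an exponential loss of survival probability. As $c\to0$, the lower bound on the exponent tends to the blind rate itself. For unstable linear modes, the threshold parallels the signal-to-noise limit of [14].

## IV. Guarantees Above the Floor

Proposition 1 would hold even for an encoder that knew the future noise. A causal encoder might need far more, and this section bounds how much more.

The encoder we construct emits nearly uniform symbols, and the filter turns each symbol into a short push. The randomness of the symbols acts as additional actuator noise. Their small bias acts as feedback, and only the bias contributes to the model error.

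We use standard facts about smooth stochastic flows on a compact manifold [19]. In particular, the Feynman–Kac functions below are positive, smooth in $x$, and continuous and piecewise smooth in $t$. No ellipticity is needed for this.

### A. A discrete encoder

We first find a block of open-loop inputs that can be repeated. For compact sets $K_0\subset K_1\subset S$ and a path on $[0,T]$, define the clearance
$$\ell=\min\Bigl\{\min_{t\le T}\operatorname{dist}(x_t,M\setminus K_1),\ \operatorname{dist}(x_T,M\setminus K_0)\Bigr\}.$$
It is a continuous function of the path. If $\ell>0$, the path stays in $K_1$ and ends in $K_0$.

**Lemma 1 (Repeatable block).** Let Assumption 1 hold, let $\nu>0$, and let $\lambda'>\lambda(\nu)$. There are $T\ge1$, $\varepsilon>0$, compact sets with $\operatorname{supp}\mu\subset K_0\subset K_1\subset S$, and inputs $u^1,\dots,u^N$ such that
$$\frac1N\sum_{\xi=1}^N\mathbb P_x^{u^\xi,\nu}(\ell\ge\varepsilon)\ge e^{-\lambda'T}\qquad\text{for all }x\in K_0.$$

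*Proof.* Choose a compact $K\subset S$ whose lower limit in Definition 3, at noise level $\nu$, is below $\lambda'$. Let $K_0\subset S$ be a compact neighborhood of $K\cup\operatorname{supp}\mu$.

Fix $(x^*,y^*)\in K_0\times K$ and an input $\bar u$ joining them as in Assumption 1. There are smooth variations $w_1,\dots,w_n$, with $n=\dim M$, such that the endpoint under $\bar u+\sum_k\theta_kw_k$ has an invertible derivative in $\theta$ at $0$. Draw $\theta$ uniformly from a small ball. By the inverse function theorem there are open neighborhoods $O\ni x^*$ and $O'\ni y^*$ with the following properties. From every $x\in O$, the paths stay in a fixed compact subset of $S$, and the law of the endpoint dominates a fixed positive multiple of the volume on $O'$.

These properties persist for every flow that is close to the noise-free flow in $C^1$ with respect to $(x,\theta)$, uniformly in time. Treat $\theta$ as a frozen state. By the support theorem for stochastic flows [19, Sec. 5.7], the flow with noise $\nu$ is that close with positive probability. Hence the domination also holds with noise, with a smaller constant, for the endpoint law restricted to paths that stay in a compact subset of $S$.

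Cover $K_0\times K$ by finitely many such products $O_\alpha\times O'_\alpha$. Let $K_1\subset S$ be a compact neighborhood of $K_0$ and of the associated compact sets. For $T$ larger than all the steering times, take an input $u$ that attains at least half of $v_T(K,\nu)$. Draw $\alpha$ and $\theta$ uniformly, apply the corresponding steering input, and then run $u$ from its beginning for the remaining time.

For each $x\in K_0$, the sets $O'_\alpha$ with $x\in O_\alpha$ cover $K$. By the Markov property, $\ell>0$ therefore has probability at least $c_0v_T(K,\nu)$, with $c_0>0$ independent of $x$ and $T$. Fix $T\ge1$ for which this exceeds $e^{-\lambda'T}$.

The expectation of $\min\{1,(\ell/\varepsilon-1)_+\}$ is continuous in $(x,\theta)$ and increases to $\mathbb P(\ell>0)$ as $\varepsilon\downarrow0$. By compactness, its average over $(\alpha,\theta)$ exceeds $e^{-\lambda'T}$ on all of $K_0$ for some $\varepsilon$. By uniform continuity, the same is true when $\theta$ is averaged over a fine finite grid. This gives the list of inputs. ∎

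**Theorem 1 (Synthesis).** Under Assumption 1, for every $\nu>\sigma$,
$$R^*(\sigma)\le\frac{\nu^2}{\nu^2-\sigma^2}\,\lambda(\nu).\tag{3}$$
Every rate above the right-hand side is achieved by loops with finite latent alphabets and a uniform latent model.

*Proof.* Put $s^2=\nu^2-\sigma^2$. Take $\lambda'>\lambda(\nu)$, a rate $R>\nu^2\lambda'/s^2$, and the block of Lemma 1. Fix $\eta>0$.

*Step 1: a feedback for the noisier plant.* For $i=0,1$, choose a smooth $V_i\ge0$ with zero set $\{\operatorname{dist}(\cdot,M\setminus K_i)\ge\varepsilon\}$. Let
$$J_t=\int_t^TV_1(x_{t'})\,dt'+V_0(x_T).$$
Then $J_0=0$ exactly when $\ell\ge\varepsilon$. For $\beta>0$ define
$$\psi_\xi(t,x)=\mathbb E^{u^\xi,\nu}\bigl[e^{-\beta J_t}\mid x_t=x\bigr],\qquad k^\xi=\nu^2\nabla\log\psi_\xi.$$
By Girsanov's theorem, the plant with noise $\nu$ and input $u^\xi+k^\xi(t,x_t)$ has density $e^{-\beta J_0}/\psi_\xi(0,x)$ relative to the plant with input $u^\xi$. Computing the relative entropy in both ways gives
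$$\mathbb E\int_0^T\frac{\|k^\xi\|^2}{2\nu^2}\,dt=-\log\psi_\xi(0,x)-\beta\,\mathbb EJ_0\le-\log\psi_\xi(0,x).$$

Let $\bar\psi(x)=N^{-1}\sum_\xi\psi_\xi(0,x)$. By Lemma 1, $\bar\psi\ge e^{-\lambda'T}$ on $K_0$. Given the initial state $x\in K_0$, draw $\xi$ with probability $q(\xi\mid x)=\psi_\xi(0,x)/(N\bar\psi(x))$. Its divergence from the uniform law is $\mathbb E\log\psi_\xi(0,x)-\log\bar\psi(x)$. Add this to the preceding bound and multiply by $\nu^2/s^2\ge1$ to obtain
$$\mathrm{KL}(q\,\|\,\text{uniform})+\mathbb E\int_0^T\frac{\|k^\xi\|^2}{2s^2}\,dt\le\frac{\nu^2}{s^2}\lambda'T<RT.\tag{4}$$

Let $\omega=(1-\ell/\varepsilon)_+$. For the process just constructed,
$$\mathbb E\,\omega\le e^{\lambda'T}\max_\xi\mathbb E_x^{u^\xi,\nu}\bigl[e^{-\beta J_0}\omega\bigr].$$
The right-hand side is continuous in $x$. It decreases to zero as $\beta\to\infty$, because $\omega=0$ wherever $J_0=0$. By Dini's theorem we can fix $\beta$ such that $\mathbb E\,\omega\le\eta/2$ for all $x\in K_0$.

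*Step 2: realization on the true plant.* Take $\Delta$ small with $T/\Delta$ an integer. The first latent of the block includes $\xi$. At every frame the encoder emits one of the $2m$ symbols $(i,\pm)$, with probabilities
$$q_j(i,\pm)=\frac1{2m}\Bigl(1\pm\frac{\sqrt{m\Delta}}{s}\,k_i^\xi(t_j,x_{t_j})\Bigr).$$
These are positive for small $\Delta$, since $k^\xi$ is bounded. The latent model is uniform. On receiving $(i,\pm)$, the filter applies $u^\xi(t)$ with $\pm s\sqrt{m/\Delta}$ added to its $i$th component. The symbol contributes
$$\frac{\Delta\,\|k^\xi(t_j,x_{t_j})\|^2}{2s^2}+O(\Delta^2)\tag{5}$$
to the model error.

For smooth $\varphi$, expand over one frame by Dynkin's formula and average over the symbol:
$$\mathbb E\bigl[\varphi(x_{t_{j+1}})-\varphi(x_{t_j})\mid x_{t_j},\xi\bigr]=\Delta\Bigl(X+k^\xi\!\cdot\!\nabla+\frac{\sigma^2+s^2}{2}L\Bigr)\varphi+O(\Delta^{3/2}).$$
Here $X$ is the drift under $u^\xi$. The bias of the push gives the term $k^\xi\cdot\nabla$, and its square gives $\frac{s^2}2L$. The boundedly many frames that contain a break point of $u^\xi$ contribute $O(\Delta)$ in total.

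Since $\sigma^2+s^2=\nu^2$, the operator is the generator of Step 1. Uniform convergence of the generators implies that the chain converges in law to that diffusion, uniformly over initial states in $K_0$ [20, Thm. 11.2.3]. The largest displacement within a frame tends to zero in probability, so the continuous paths converge as well.

By (4) and (5), for small $\Delta$ a block started anywhere in $K_0$ has expected model error at most $RT$. It also has $\mathbb P(\ell=0)\le\mathbb E\,\omega\le\eta$.

*Step 3: repetition.* Repeat the block. If a block starts outside $K_0$, let the encoder sample from the model throughout that block. Then $\Gamma_t\le R(t+T)$ for all $t$, and the state leaves $K_1$ by time $t$ with probability at most $\eta(1+t)$. Neither $T$ nor $K_1$ depends on $\eta$, so $R$ is sufficient. ∎

**Corollary 1 (Small noise).** Under Assumption 1, $R^*(\sigma)$ and $\lambda(\sigma)$ both converge to $\inf_{\nu>0}\lambda(\nu)$ as $\sigma\to0$.

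*Proof.* Letting $\sigma\to0$ in (3) gives $\limsup R^*(\sigma)\le\lambda(\nu)$ for each $\nu$. Proposition 1 gives $R^*(\sigma)\ge\lambda(\sigma)\ge\inf_\nu\lambda(\nu)$. ∎

### B. The cost of the added noise

Bound (3) refers to a noisier plant. To express it through the true plant, we must limit how fast $\lambda$ grows with the noise. The idea is to reproduce, at the higher noise level, the one-time distributions of the surviving paths.

Fix $T$, an input $u$, and a smooth $V\ge0$ whose zero set is a compact $K\subset S$. Define
$$Z_\beta(\nu)=\int\mathbb E_x^{u,\nu}\exp\Bigl(-\beta\int_0^TV(x_t)\,dt\Bigr)\,dx.$$
As $\beta\to\infty$, it decreases to the integral in Definition 3 for the input $u$. Suppose the plant with noise $\nu$ and input $u+k(t,x)$ has densities $\rho_t$, for a bounded feedback $k$ that is smooth in $x$. Girsanov's theorem and Jensen's inequality give
$$-\log Z_\beta(\nu)\le\int\rho_0\log\rho_0\,dx+\int_0^T\!\!\int\Bigl(\frac{\|k\|^2}{2\nu^2}+\beta V\Bigr)\rho_t\,dx\,dt.\tag{6}$$

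**Lemma 2 (Noise comparison).** Let Assumption 2 hold and let $\lambda=\lambda(\sigma)$ be finite. Then $\lambda\ge\tau$, and for every $\nu>\sigma$,
$$\sqrt{\lambda(\nu)}\le\alpha_+\sqrt\lambda+\alpha_-\sqrt{\lambda-\tau},\qquad\alpha_\pm=\frac{\nu^2\pm\sigma^2}{2\nu\sigma}.$$

*Proof.* Let $\lambda'>\lambda$. There is a compact $K\subset S$ such that, for arbitrarily large $T$, some input has $\Lambda:=-\log Z_\beta(\sigma)\le\lambda'T$ for every $\beta$. Since $V$ has a positive minimum on $M\setminus S$, we may take $\beta$ so large that $\beta V+\operatorname{div}f\ge\tau$ on $M$.

The $g_i$ preserve volume, so $L$ is symmetric and $\operatorname{div}X=\operatorname{div}f$. Let $\psi$ and $\varphi$ be the positive Feynman–Kac solutions of
$$-\partial_t\psi=X\psi+\tfrac{\sigma^2}2L\psi-\beta V\psi,\qquad\psi_T=1,$$
$$\partial_t\varphi=-\operatorname{div}(\varphi X)+\tfrac{\sigma^2}2L\varphi-\beta V\varphi,\qquad\varphi_0=1.$$
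The two equations are adjoint, so $\int\psi_t\varphi_t\,dx=e^{-\Lambda}$ for all $t$. Put $\rho=e^\Lambda\psi\varphi$, $a_+=\log\psi$ and $a_-=\log\varphi$. The probability densities $\rho_t$ satisfy
$$\partial_t\rho+\operatorname{div}\Bigl(\rho\Bigl[X+\tfrac{\sigma^2}2\sum_i(g_ia_+-g_ia_-)\,g_i\Bigr]\Bigr)=0.\tag{7}$$
Using (7) and $\int\rho\,La_\pm=-\int\rho\,\nabla(a_++a_-)\cdot\nabla a_\pm$, we find
$$\frac d{dt}\int\rho\,a_+=\int\rho\Bigl(\tfrac{\sigma^2}2\|\nabla a_+\|^2+\beta V\Bigr),$$
$$-\frac d{dt}\int\rho\,a_-=\int\rho\Bigl(\tfrac{\sigma^2}2\|\nabla a_-\|^2+\beta V+\operatorname{div}f\Bigr).$$

Write $A_\pm=\frac{\sigma^2}2\iint\rho\|\nabla a_\pm\|^2$ and $D_t=\int\rho_t\log\rho_t\ge0$. At $t=0$ we have $a_-=0$ and $a_+=\log\rho_0-\Lambda$. At $t=T$ the roles are exchanged. Integration in time gives
$$A_++D_0+\iint\beta V\rho=\Lambda,\qquad A_-+D_T+\iint(\beta V+\operatorname{div}f)\rho=\Lambda.\tag{8}$$
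Thus $A_+\le\Lambda$ and $0\le A_-\le\Lambda-\tau T$. In particular, $\lambda'\ge\tau$.

Now raise the noise to $\nu$ and add the feedback
$$k=\tfrac{\nu^2+\sigma^2}2\nabla a_++\tfrac{\nu^2-\sigma^2}2\nabla a_-.$$
It satisfies $k-\frac{\nu^2}2\nabla\log\rho=\frac{\sigma^2}2\nabla(a_+-a_-)$. Hence (7) says that $\rho$ solves the Fokker–Planck equation of the new process. By uniqueness, which follows from duality with the backward equation, the new process started from $\rho_0$ has the densities $\rho_t$.

By Minkowski's inequality, $\iint\rho\|k\|^2/(2\nu^2)\le(\alpha_+\sqrt{A_+}+\alpha_-\sqrt{A_-})^2$. Combining (6) and (8),
$$-\log Z_\beta(\nu)\le\bigl(\alpha_+\sqrt{A_+}+\alpha_-\sqrt{A_-}\bigr)^2+\Lambda-A_+\le\bigl(\alpha_+\sqrt\Lambda+\alpha_-\sqrt{\Lambda-\tau T}\bigr)^2.$$
The last step uses $\alpha_+\ge1$. Insert $\Lambda\le\lambda'T$, then let $\beta\to\infty$, $T\to\infty$ and $\lambda'\downarrow\lambda$, in that order. ∎

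**Theorem 2 (Model error required for safety).** Under Assumptions 1 and 2, at every noise level $\sigma>0$,
$$\lambda\ \le\ R^*\ \le\ \Phi(\lambda,\tau):=2\lambda+2\sqrt{\lambda(\lambda-\tau)}.$$
In particular, if $\operatorname{div}f\ge0$ on $S$, then $\lambda\le R^*\le4\lambda$.

*Proof.* The lower bound is Proposition 1. For the upper bound we may assume $\lambda<\infty$. Insert Lemma 2 into (3) and put $y=\nu^2/\sigma^2-1$. This gives
$$R^*\le\frac{\bigl(2\sqrt\lambda+y\,(\sqrt\lambda+\sqrt{\lambda-\tau})\bigr)^2}{4y}.$$
The infimum over $y>0$ is $2\sqrt\lambda\,(\sqrt\lambda+\sqrt{\lambda-\tau})$. ∎

The constants do not depend on the state dimension, the number of inputs or the shape of $S$. The plant may be underactuated, and no hyperbolicity is assumed. Under these assumptions, the error rate of a safe loop can be made arbitrarily small exactly when $\lambda=0$.

### C. The driftless case

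A second lower bound uses causality. Noise spreads the conditional law of the state, and only the latents can narrow it again.

**Lemma 3 (Entropy floor).** If $\operatorname{div}g_i=0$ on $M$ for all $i$, then
$$R^*\ge\mathcal E:=\inf\Bigl\{\int\bigl(2\sigma^2\|\nabla\psi\|^2+\psi^2\operatorname{div}f\bigr)\,dx:\ \psi\in C_c^\infty(S),\ \int\psi^2dx=1\Bigr\}.$$

*Proof.* Let $R$ be sufficient, with $K$, $C$ and a loop as in Definition 2. Let $\rho_t$ be the conditional density of $x_t$ given the latents emitted so far, and let $H(\rho)=-\int\rho\log\rho\le0$. At time $t_j$ the expected entropy drops by
$$I(x_{t_j};z_j\mid z_{<j})\le\mathbb E\,\mathrm{KL}(q_j\|p_j).$$

Between frames the input is known, so $\rho_t$ solves the Fokker–Planck equation. For a smooth positive solution,
$$\frac d{dt}H(\rho_t)=\int\bigl(2\sigma^2\|\nabla\sqrt{\rho_t}\|^2+\rho_t\operatorname{div}f\bigr)\,dx.$$
Choose smooth $\chi,\tilde\chi$ with $\chi^2+\tilde\chi^2=1$, where $\chi\in C_c^\infty(S)$ equals one near $K$. Then
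$$\|\nabla\sqrt\rho\|^2\ge\|\nabla(\chi\sqrt\rho)\|^2-\bigl(\|\nabla\chi\|^2+\|\nabla\tilde\chi\|^2\bigr)\rho.$$
Applying the definition of $\mathcal E$ to $\chi\sqrt{\rho_t}$ gives
$$\frac d{dt}H(\rho_t)\ge\mathcal E-C'\int_{M\setminus K}\rho_t\,dx,$$
with $C'$ independent of the loop.

The integrated inequality extends to every initial density of finite entropy. To see this, approximate the density in $L^1$ and in entropy by smooth positive ones. The evolution is an $L^1$ contraction and $H$ is upper semicontinuous, so the inequality passes to the limit. By induction over frames, the conditional densities exist and have finite expected entropy.

Summing over frames gives
$$0\ge H(\mu)-(RT+C)+\mathcal ET-C'T\eta(1+T).$$
Let $\eta\to0$ and then $T\to\infty$. ∎

Define the first Dirichlet eigenvalue of $-L$ on $S$ variationally:
$$\Lambda_1(S)=\inf\Bigl\{\int\|\nabla\psi\|^2dx:\ \psi\in C_c^\infty(S),\ \int\psi^2dx=1\Bigr\}.$$

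**Theorem 3 (Exact rate).** Let Assumption 1 hold, with $\operatorname{div}g_i=0$ on $M$ for all $i$ and $f=0$. Then
$$R^*=2\sigma^2\Lambda_1(S)=4\lambda.$$
The same holds for a drift with $\operatorname{div}f=0$ on $M$, provided the infimum defining $\Lambda_1(S)$ is approached by functions with $f\psi=0$.

*Proof.* Lemma 3 gives $R^*\ge2\sigma^2\Lambda_1(S)$. Take a normalized $\psi\in C_c^\infty(S)$ with $f\psi=0$. The density $\rho=(\psi^2+\varepsilon)/(1+\varepsilon)$ is stationary under $u=0$ and the feedback $k=\frac{\sigma^2}2\nabla\log\rho$. It satisfies $\rho\|k\|^2/(2\sigma^2)\le\frac{\sigma^2}2\|\nabla\psi\|^2$.

Apply (6) with $\nu=\sigma$ and $K=\operatorname{supp}\psi$. Letting $\varepsilon\to0$ and then $\beta\to\infty$ gives
$$-\log v_T(K,\sigma)\le\int\psi^2\log\psi^2\,dx+\frac{\sigma^2T}2\int\|\nabla\psi\|^2dx.$$
Hence $\lambda\le\sigma^2\Lambda_1(S)/2$. Theorem 2 now closes the chain $R^*\le4\lambda\le2\sigma^2\Lambda_1(S)\le R^*$. ∎

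## V. Examples

### A. Modes on the imaginary axis

For the integrator on $(-d,d)$, Theorem 3 gives
$$R^*=\frac{\pi^2\sigma^2}{2d^2},\qquad\lambda=\frac{\pi^2\sigma^2}{8d^2}.$$
This is the hidden plant of (2) at $a=0$. By Proposition 1(ii), every filter for (2) then loses any fixed safety margin at an exponential rate when $|c|<\pi\delta\sigma/(2d^2)$.

For a planar rotation with $g_i=\partial_i$, kept in a disc of radius $d$, radial functions approach $\Lambda_1$. Thus $R^*=2\sigma^2j_0^2/d^2$ at every frequency, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$.

For a unicycle with $g_1=\cos\vartheta\,\partial_1+\sin\vartheta\,\partial_2$ and $g_2=\partial_\vartheta$, the theorem applies to every bounded connected open set of poses.

### B. Overheating and the optimality of the bounds

The upper bound of Theorem 2 is approached by a mode that heats a slow thermal state. The lower bound is approached by a saddle with little noise.

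**Proposition 2 (Optimality).** Let $\tau\in\mathbb R$ and $\lambda_0>\max\{\tau,0\}$. There are two sequences of planar plants satisfying Assumptions 1 and 2, with $\operatorname{div}f=\tau$ on $S$ and $\lambda\to\lambda_0$. Along the first, $R^*\to\Phi(\lambda_0,\tau)$. Along the second, $R^*\to\lambda_0$.

*Proof.* *The upper bound.* Put $\kappa=(\sqrt{\lambda_0}+\sqrt{\lambda_0-\tau})^2$ and $D=1/(2\kappa)$. Then
$$\tau+\kappa=\Phi(\lambda_0,\tau),\qquad\frac{(\tau+\kappa)^2}{4\kappa}=\lambda_0.$$
Fix $0<\eta<D/2$. For small $\varepsilon>0$, consider
$$dx_1=\bigl((\tau+\varepsilon)x_1+u\bigr)dt+dW,\qquad dx_2=\varepsilon(x_1^2-x_2)\,dt,$$
on $S=\{|x_1|<1/\varepsilon,\ 0<x_2<D+2\eta\}$. The divergence is $\tau$.

Without noise, $x_1$ can be moved arbitrarily fast. Holding it at zero lowers $x_2$ toward zero, and holding it at a value with $x_1^2>D+2\eta$ raises $x_2$ through any desired level. The linearization is controllable wherever $x_1\ne0$. So Assumption 1 holds.

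Apply Lemma 3 with a volume whose density depends only on $x_2$ and is proportional to $\exp(2\kappa^2x_2/\varepsilon)$ on $S$. The field $g=\partial_1$ preserves this volume, and the divergence of $f$ becomes $\tau+2\kappa^2(x_1^2-x_2)$. The harmonic-oscillator inequality $\int(|\partial_1\psi|^2+\kappa^2x_1^2\psi^2)\ge\kappa\int\psi^2$ yields
$$R^*\ge\tau+2\kappa-2\kappa^2(D+2\eta)=\Phi(\lambda_0,\tau)-4\kappa^2\eta.\tag{9}$$

To bound $\lambda$, start in $Q=\{|x_1|\le1,\ |x_2-D|\le\eta\}$ and apply $k=-(\tau+\varepsilon+\kappa)x_1$ for the time $T=1/\varepsilon$. Then $x_1$ is an Ornstein–Uhlenbeck process with stationary variance $D$. As $\varepsilon\to0$, the following hold in probability, uniformly over starts in $Q$:

- $\varepsilon\sup_{t\le T}|x_1(t)|\to0$.
- $\varepsilon\sup_{t\le T}\bigl|\int_0^t(x_1^2-D)\,dt'\bigr|\to0$. Integration by parts then gives $\sup_{t\le T}|x_2(t)-D-e^{-\varepsilon t}(x_2(0)-D)|\to0$.
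- The log-likelihood ratio relative to $u=0$, divided by $T$, tends to $(\tau+\kappa)^2D/2=\lambda_0$.

Moreover, $\mathbb P(|x_1(T)|\le1)$ stays bounded away from zero. Now undo the change of measure. For small $\varepsilon$, the plant with $u=0$ stays in $\{|x_1|\le1/(2\varepsilon),\ |x_2-D|\le3\eta/2\}$ and is back in $Q$ at time $T$ with probability at least $e^{-(\lambda_0+\eta)T}$. The Markov property gives $\lambda\le\lambda_0+\eta$.

Together with (9) and Theorem 2,
$$\Phi(\lambda_0,\tau)-4\kappa^2\eta\le R^*\le\Phi(\lambda,\tau)\le\Phi(\lambda_0+\eta,\tau).$$
Since $\Phi$ is continuous and strictly increasing in $\lambda$, letting $\eta\to0$ gives the first sequence.

*The lower bound.* Take $f=(\lambda_0x_1,\,-(\lambda_0-\tau)x_2)$, $g_i=\partial_i$ and $S=(-1,1)^2$. For a fixed input and noise path, the surviving initial values of $x_1$ lie in an interval of length $2e^{-\lambda_0T}$. Hence $\lambda(\sigma)\ge\lambda_0$.

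Under the feedback $k=(-2\lambda_0x_1,0)$, the process $x/\sigma$ is a stable Ornstein–Uhlenbeck process whose equation does not depend on $\sigma$. Its log-likelihood ratio relative to $u=0$ grows at rate $\lambda_0$. Fix $\eta>0$, choose $T$ large, and then choose $\sigma$ small. The same change of measure shows that the plant with $u=0$, started in $\{\|x\|\le\sigma\}$, stays in $[-\frac12,\frac12]^2$ and is back in that ball at time $T$ with probability at least $e^{-(\lambda_0+\eta)T}$. Thus $\lambda(\sigma)\to\lambda_0$ as $\sigma\to0$, and Corollary 1 gives $R^*(\sigma)\to\lambda_0$. ∎

For $\tau<0$, the ratio $\Phi(\lambda,\tau)/\lambda$ is unbounded as $\lambda\to0$. So no constant can replace the factor four once the drift is allowed to contract volume.

## VI. Conclusion

Under actuator noise, the closed-loop dynamics loss of a safe latent loop cannot fall below the blind exit rate of the plant. For controllable plants with volume-preserving input fields, a discrete encoder achieves every rate above $2\lambda+2\sqrt{\lambda(\lambda-\tau)}$, and no better bounds in terms of $\lambda$ and $\tau$ exist. Without drift, the threshold is $2\sigma^2\Lambda_1(S)$. Training that drives the closed-loop loss rate below the threshold rules out an arbitrarily small failure rate, regardless of latent dimension or memory.

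The results have several limits. The constructions need the noise to enter through the inputs, and their frame rate and input amplitude are not bounded as the permitted failure rate shrinks. The encoder is built from the plant model and the safe set, so the upper bound says nothing about a particular trained encoder. The filter is not required to stay close to a nominal policy. Finally, for a general drift we bracket $R^*$ without computing it. By Proposition 2, an exact formula must involve more than $\lambda$ and $\tau$.
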